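# The round-trip ℓ-center problem on a tree in almost linear expected time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We are given m pairs of vertices of a tree with n vertices. Each pair has a cost which increases with the round-trip distance from the nearest of ℓ depots, and the largest cost is to be minimized. Assuming that certain inverse functions can be evaluated in constant time, Kolen solved this problem in O(m·max{m,n}·log m) time, and the associated covering problem in O(nm) time. Under that assumption we solve the covering problem in O(n + mα(m,m)) time and the ℓ-center problem in O(n + m log² m) expected time.

Our main result is an algorithm for the ℓ-center problem with expected running time **O(n + m log log m)**, for every ℓ. It applies to linear costs, and more generally whenever any two shifted inverse cost functions have a bounded number of crossings, computable in constant time. All the algorithms always return an optimal solution.

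KEY WORDS & PHRASES: *tree network, round trip, ℓ-center problem, duality, parametric search, random sampling*

## 1. INTRODUCTION

A carrier has m jobs. For job i a vehicle leaves a depot, visits two places $p_i$ and $q_i$, and drives back. The carrier may open ℓ depots and wants the most expensive job to be as cheap as possible. We ask how fast the depots can be found when the roads form a tree.

Let T be a tree with n vertices and nonnegative edge lengths, and let $P_i=\{p_i,q_i\}$ $(i=1,\dots,m)$ be pairs of vertices. Depots may lie anywhere on the edges. For a set X of points put
$$D(X,P_i)=\min_{x\in X}\{d(p_i,x)+d(q_i,x)\}.$$
Job i costs $f_i(D(X,P_i))$, where $f_i$ is continuous and strictly increasing. Only its values on a bounded interval matter, and we take $f_i$ to be unbounded above. The *round-trip ℓ-center problem*, with ℓ ≥ 1 part of the input, asks for
$$r^*=\min_{|X|\le \ell}\ \max_i f_i(D(X,P_i)).$$
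For $r\ge r_0=\max_i f_i(d(p_i,q_i))$, the *round-trip covering problem* asks for
$$N(r)=\min\{|X| : f_i(D(X,P_i))\le r \text{ for all } i\}.$$
In both problems an optimal X is also required.

We use a unit-cost real RAM which can draw random integers, and we consider two assumptions.

**(A)** The functions $f_i$, $f_i^{-1}$ and $(f_i^{-1}+f_j^{-1})^{-1}$ can be evaluated in O(1) time.

**(B)** For all i, j and every constant c, the half-line $r\ge r_0$ splits into O(1) intervals or points on which $f_i^{-1}(r)-f_j^{-1}(r)-c$ has constant sign, and these can be found in O(1) time.

We assume (A) throughout, and (B) only in Section 5. Linear costs satisfy both.

CHAN & FRANCIS [2] treated ℓ = 1 with linear costs. KOLEN [8] proved strong duality for both problems and obtained, under (A), the bounds O(nm) and O(m·max{m,n}·log m). TAMIR & HALMAN [12] study an extension in which a customer has a choice of loading points. The algorithms of WANG & ZHANG [14] for uncertain points apply to the costs $w_iD(X,P_i)$. They give O(n + m log² m) for covering and O(n + m² log² m) for the ℓ-center problem. We know of no published subquadratic bound for the latter problem with arbitrary ℓ. For the classical weighted ℓ-center problem, where $p_i=q_i$, the best published bound we know is O(n log n), by WANG & ZHANG [15]. Without weights FREDERICKSON [5] achieves O(n).

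We take from [5, 15] the idea of preprocessing small pieces of the tree so that later covering computations take sublinear time. This alone is not enough for round trips, because one job can depend on many pieces. We show that these dependencies change only O(m) times while N(r) varies by a constant, and that such a range of r can be reached by sampling. The sampling is modelled on the selection algorithm of FLOYD & RIVEST [4]. We also use the parametric sorting of MEGIDDO [11], and the sampling of crossings familiar from slope selection [3, 10].

Section 2 solves the covering problem in O(n + mα(m,m)) time, where α is the inverse Ackermann function.

Section 3 derives two consequences of strong duality on which the main algorithm rests.

Section 4 solves the ℓ-center problem under (A) in O(n + m log² m) expected time.

Section 5 proves the main result, Theorem 5.7: under (A) and (B), O(n + m log log m) expected time suffices.

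## 2. THE ROUND-TRIP COVERING PROBLEM

Let $Q_i$ be the path between the *ends* $p_i$ and $q_i$, and put $\rho_i(r)=\frac12[f_i^{-1}(r)-d(p_i,q_i)]$. The points which serve job i at cost at most r form the subtree
$$T_i(r)=\{x: d(x,Q_i)\le\rho_i(r)\}.$$
We say that a job contains a point, or meets a set, if its subtree does. In this section r is fixed and omitted.

**Normal form.** Restrict T to the subtree spanned by the ends and root it. Attach each of the 2m ends as a separate new leaf by an edge of length zero. Split vertices with more than two children by edges of length zero, and suppress vertices with one child. Finally attach a half-line above the root. This takes O(n+m) time and gives a binary tree with fewer than 4m vertices. The problems are unchanged, since a depot on the half-line can be moved to the root.

Let h(x) be the depth of x, negative on the half-line. An edge of length zero is an arc whose points have equal depth. Let $T^w$ be the set of points strictly below the vertex w. If w is not a leaf, this set consists of two *branches*. After linear preprocessing, lowest common ancestors, and hence distances from vertices to the paths $Q_i$, take O(1) time [7].

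The *apex* $a_i$ is the lowest common ancestor of $p_i$ and $q_i$. The *top* $x_i$ is the highest point of $T_i$, and its depth is $t_i=h(a_i)-\rho_i$. Order the jobs by decreasing $t_i$, breaking ties by index. The words "first" and "precedes" refer to this order.

Scan the jobs in order, and *select* a job if it contains no top of a previously selected job. Let I be the set of selected jobs, and let X be the set of their tops, called *centers*. If j precedes i and the two jobs meet, then $x_j\in T_i$, because $x_j$ lies above a common point and has depth at least $t_i$. Thus the selected jobs are pairwise disjoint, while X meets every job. This is the known duality result [6, 8]:

$$N=|X|=|I|=\text{the maximum number of pairwise disjoint jobs}.\tag{2.1}$$

Every job contains its own center or that of a preceding job. Hence:

(2.2) *If i precedes j and every center in $T_i$ lies in $T_j$, then $j\notin I$.*

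We shall compute I in a way that allows parts of the tree to be preprocessed.

**Clusters.** A *marking* is a set of vertices which contains the root, is closed under lowest common ancestors, and meets each branch at each of its members. Let u be marked, and let v be its nearest marked proper ancestor. The *cluster* C(u) is the branch at v containing u, with $T^u$ removed. It contains u but not its *upper end* v. Its *spine* is the path S = [u,v]. For the root, cluster and spine are the half-line, and v is at infinity. The clusters partition T.

For $1\le b\le m$ we can find in O(m) time a marking with O(m/b) clusters, each having at most b vertices. Working upwards, mark a vertex when it and the unmarked components directly below it have at least b vertices together. Then mark the root, all lowest common ancestors of marked vertices, and one leaf in each branch at a marked vertex that still has no mark.

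Fix C = C(u), and put $s_i=h(u)+\rho_i-d(u,Q_i)$. If job i meets S, then
$$T_i\cap S=\{x\in S: t_i\le h(x)\le s_i\}.\tag{2.3}$$
Indeed, if $u\in T_i$ then $s_i\ge h(u)$, and otherwise $h(u)-s_i=d(u,T_i)$. If in addition $Q_i$ misses $T^u$, then (2.3) also holds with $T^u\cup S$ in place of S, since $d(x,Q_i)=d(x,u)+d(u,Q_i)$ for $x\in T^u$.

A job is *local* to C if it has an end in C. It is an *inner* job of C if $T_i\subseteq C\setminus\{u\}$. An inner job is *spinal* if it meets S, and is a *side* job otherwise. Every local job other than a side job meets S. A job which is inner in no cluster contains a marked vertex, and is called *outer*.

Let $X_C=X\cap(C\setminus S)$. These are exactly the centers of the selected side jobs. A side job can contain no other center, so $X_C$ depends on the side jobs alone. The *table* of C records:

1. the type of each local job, and the order, with ties, of h(u), h(v) and the numbers $t_i,s_i$ of the local jobs;
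2. the selected side jobs, including three *distinguished* ones whose centers are nearest to u, to v and to S;
3. the local jobs, other than side jobs, which meet $X_C$ (these are not in I and are *discarded*);
4. a sorted array for finding next(y), the first undiscarded spinal job j with $s_j<y$, by binary search;
5. for each undiscarded spinal job, the length and last member of the chain obtained from it by iterating $j\mapsto\text{next}(t_j)$.

A cluster with one vertex has no inner jobs and needs no table.

**Variables.** Let Z(C) be the least depth of a center in $(T^u\cup S)\setminus\{v\}$. For marked z at or below a marked w, let
$$W(z,w)=d([z,w],X^w),\qquad\text{where } X^w=X\cap T^w.$$
Empty minima are ∞. We call the numbers Z(C), for clusters other than that of the root, and the numbers W(z,w) *variables*. They satisfy the following recurrences. First,
$$W(v,v)=\min_C\ \min\{Z(C)-h(v),\ d(v,X_C)\},\tag{2.4}$$
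where C runs over the clusters with upper end v. If $S\setminus\{v\}$ carries a center, then Z(C) is the depth of the highest such center and W(u,v) = 0. Otherwise
$$Z(C)=h(u)+W(u,u),\qquad W(u,v)=\min\{W(u,u),W(v,v),d(S,X_C)\}.\tag{2.5}$$
Finally, if $z,z',w',w$ occur in this order on an upward path, with coincidences allowed, then
$$W(z,w)=\min\{W(z,w'),W(z',w)\}.\tag{2.6}$$
To see this, note that a center of $X^w$ either projects onto $[z',w]$ or lies in $T^{z'}\subseteq T^{w'}$.

**Triggers.** Let i be an undiscarded outer job with apex in C(u). Its *home* is u if $u\in T_i$, and otherwise the upper end of C(u). A job contains its home. The tables determine the homes, because a job with apex in $C(u)\setminus\{u\}$ is local to C(u). The jobs with home w form two *groups*: $G_1(w)$ consists of those with apex in $T^w\cup\{w\}$, and $G_2(w)$ of those with apex in $C(w)\setminus\{w\}$.

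To a job i with home w we attach at most five inequalities, its *triggers*:

- (T1) $W(w,w)\le\rho_i-d(w,Q_i)$.
- (T2) $Z(C)\le s_i$, for each cluster $C\subseteq T^w$ containing an end of i. Here $s_i$ is taken with respect to C.
- (T3) $W(v,w)\le\rho_i$, for each such cluster whose upper end v differs from w.

A trigger is *on* if it holds. Given the tables, we treat the marked vertices w from the bottom upwards. Write C = C(w), with spine S = [w,v].

**Algorithm:**

*Step 1:* Compute W(w,w), and W(u,w) for the clusters C(u) with upper end w.

*Step 2:* Take as candidates the first job with no trigger on in each of $G_1(w)$ and $G_2(w)$, and the at most two jobs handed to w. Drop every candidate i with apex in $T^w\cup\{w\}$ for which
$$h(w)-t_i\ge\min\{W(w,w),d(w,X_C)\}.$$
Let g be the first remaining candidate, if there is one.

*Step 3:* Call the undiscarded spinal jobs of C *eligible*, and also g if $v\notin T_g$. If there is an eligible job, select the first one and the chain obtained from it by iterating $j\mapsto\text{next}(t_j)$. The table gives the length and last member of this chain. If there is no eligible job, hand g, if it exists, to v. Compute Z(C).

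We now show that the algorithm is correct.

**LEMMA 2.1.** *A job i with home w meets $X^w$ if and only if one of its triggers is on.*

**PROOF.** If $a_i\notin T^w$, then for each end $p\in T^w$ the part of $Q_i$ in the branch containing p is the path from p up to w. If $a_i\in T^w$, then $a_i$ lies in a cluster C(u) with upper end w and $u\notin T_i$, so both ends lie in that cluster.

In either case, for each cluster C(u) occurring in (T2), the job contains the upper end v and $Q_i$ misses $T^u$. By (2.3), that trigger is on exactly when $T_i$ contains a center in $(T^u\cup[u,v])\setminus\{v\}$. Trigger (T3) occurs only in the first case, where $[v,w]\subseteq Q_i$. So (T2) and (T3) each imply that $T_i$ meets $X^w$. So does (T1), by the triangle inequality.

Conversely, let $x\in T_i\cap X^w$. If the branch at w containing x has no end of i, then $d(x,Q_i)=d(x,w)+d(w,Q_i)$, and (T1) is on. Otherwise let C(u) be the cluster of such an end. If $x\in T^u\cup C(u)$, then (T2) is on, because the undiscarded job i misses $X_{C(u)}$. If not, then $v\ne w$ and x projects onto $Q_i$ in [v,w], so (T3) is on. □

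Let H(w) be the set of jobs which contain w and have their apex in $T^w\cup C(w)$.

**LEMMA 2.2.** *At each marked vertex w the following hold.*

*(a) Step 3 selects exactly the jobs of I with top on $S\setminus\{v\}$.*

*(b) A job handed to v belongs to H(w), contains v, and contains no center in $T^w\cup C$. Every job of $I\cap H(w)$ which contains v is handed to v.*

**PROOF.** We use induction from the bottom, so the variables used at w are correct. Call a job *free* if it misses $X^w\cup X_C$.

Let $i,j\in H(w)$, with i preceding j. Then $T_i\cap S\subseteq T_j$. Outside $T^w\cup C$ the two subtrees coincide with the balls about v of radii $h(v)-t_i\le h(v)-t_j$. Therefore (2.2) gives:

(∗) No job of $I\cap H(w)$ is preceded by a free job of H(w).

All candidates belong to H(w). We claim that Step 2 keeps exactly the free ones. The candidate from $G_2(w)$ is free, by Lemma 2.1 and because it is local to C and undiscarded. Every other candidate i contains the ball about w of radius $h(w)-t_i$. The candidate from $G_1(w)$ misses $X^w$ and coincides with this ball outside $T^w$. A job handed to w has no center in the branch it came from, and coincides with the ball outside that branch. The claim follows.

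Now let $j\in I\cap H(w)$. We show that j = g. Since j contains no center but its own, it is free and undiscarded. Either j belongs to H(u) for a cluster C(u) with upper end w, or its home is w. In the first case it was handed to w. In the second case it has no trigger on, and it is the first such job of its group. For $G_2(w)$ this follows from (∗). For $G_1(w)$ it follows from (2.2), since a preceding job i of that group satisfies $T_i\setminus T^w\subseteq T_j$. Thus j is a free candidate, and (∗) gives j = g.

A job with top on $S\setminus\{v\}$ is spinal or belongs to H(w). So if it is in I, it is eligible. Eligible jobs contain no centers outside $S\setminus\{v\}$. By (2.3), the selection rule therefore acts on them as on the intervals $[t_i,s_i]$. The first is selected, and a center at depth y is followed by the first job with $s_j<y$. That job is never g, since $s_g\ge h(w)$. This proves (a).

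Finally suppose that g contains v. If a center is placed on $S\setminus\{v\}$, then g contains it, so $g\notin I$. Otherwise g is handed to v and, being free, has no center in $T^w\cup C$. This proves (b). □

We use the following result of TARJAN [13]. Start with K isolated nodes. A *link* makes one root a child of another root by a labelled edge. An *evaluation* returns the least label on the path from a given node to its root. Then M ≥ K such operations can be performed on-line in O(Mα(M,K)) time. The factor α(M,K) is bounded if K = O(M/log log M).

**LEMMA 2.3.** *Given the tables of a marking with K clusters of at most b vertices, I can be computed in $O(K\log b+m\,\alpha(4m,K))$ time.*

**PROOF.** In Step 1, link u to w with label W(u,w). By (2.6), each trigger (T3) then needs one evaluation. The other triggers take O(1) time each, and each group is scanned once. Step 3 needs one binary search. Listing the chains and the selected side jobs takes O(m) time. □

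**THEOREM 2.4.** *Under (A), the round-trip covering problem can be solved deterministically in $O(n+m\,\alpha(m,m))$ time.*

**PROOF.** Mark every vertex, so that no tables are needed. The algorithm gives the edge and depth of every center. The centers are transferred to the original tree in O(n+m) time. □

## 3. TWO CONSEQUENCES OF STRONG DUALITY

Fix a marking with K clusters. Our first lemma says that N is almost additive over the clusters. Let $J_C$ be the set of jobs with both ends in C. Let $N_C(r)$ be the covering number of $J_C$ alone, and put $n_C(r)=|I(r)\cap J_C|$.

**LEMMA 3.1.** *For $r\ge r_0$ we have $n_C(r)\le N_C(r)$ and*
$$N(r)-K\le\sum_C n_C(r)\le N(r),\qquad \sum_C N_C(r)\le N(r)+2K.$$

**PROOF.** Selected jobs are disjoint, so $n_C\le N_C$. A job belonging to no $J_C$ contains one of the K marked vertices, so at most K such jobs are selected. By (2.1), $J_C$ has $N_C$ pairwise disjoint jobs. At most two of them contain an endpoint of the spine, and the others are inner jobs of C. Inner jobs of different clusters are disjoint, which gives the last inequality. □

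The second lemma says that the computation of Section 2 changes little as long as N changes little.

**LEMMA 3.2.** *Suppose that N takes at most Δ+1 values on an interval. Then for every variable V, job i and constant c, the inequality $V(r)\le\rho_i(r)+c$ changes its truth value at most 4(Δ+1) times on that interval.*

**PROOF.** Let r < r′ and N(r) = N(r′). The subtrees $T_j(r')$, $j\in I(r')$, are disjoint. Each contains a point of X(r), since $T_j(r)\subseteq T_j(r')$. By (2.1) their number is |X(r)|. So each contains exactly one such point x, and every point of X(r) occurs. Put $\pi(x)=x_j(r')$. Then π is a bijection from X(r) to X(r′) which moves no point downwards, and the upward paths $[x,\pi(x)]$ are pairwise disjoint.

Let V be W(z,w), or Z(C) for a cluster with upper end w. At most one of these paths contains w. Hence $|X^w(r)|-|X^w(r')|$ is 0 or 1. As N is monotone, the given interval splits into at most 2(Δ+1) intervals on which both N and $|X^w|$ are constant.

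For r < r′ in one of them, π maps $X^w(r)$ into $X^w(r')$. Moving a point upwards within $T^w$ does not increase its distance to [z,w]. If C = C(u), such a move also keeps a point of $(T^u\cup[u,w])\setminus\{w\}$ in that set, without increasing its depth. So V is nonincreasing on each of these intervals. Since $\rho_i$ increases, the truth value changes at most once inside each of them, and at most once between consecutive ones. □

## 4. THE ROUND-TRIP ℓ-CENTER PROBLEM

For i ≠ j let $\beta_{ij}$ be the least $r\ge r_0$ at which jobs i and j meet, that is, at which $\rho_i(r)+\rho_j(r)\ge d(Q_i,Q_j)$. By (2.1), N is nonincreasing and right-continuous, and changes only at the numbers $\beta_{ij}$. The optimum $r^*$ is the least $r\ge r_0$ with N(r) ≤ ℓ. Once it is known, Theorem 2.4 supplies the depots.

One covering computation detects whether $r^*=r_0$. Otherwise we maintain an open interval $(r_1,r_2)$, the *range*, with $r_1<r^*\le r_2$. Initially $r_1=r_0$, and $r_2$ is the cost of a single depot at the root. To *test* a number r in the range is to compute N(r), and then to put $r_2=r$ if N(r) ≤ ℓ and $r_1=r$ otherwise. To *resolve* a list of L numbers is to shrink the range until it contains none of them. Testing medians does this with O(log L) tests and O(L) further time.

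The following sampling argument is standard.

**LEMMA 4.1.** *From a finite collection of finite sets of numbers, draw k sets uniformly and independently, and resolve their members. The expected fraction of the collection which meets the new range is at most 2/(k+1).*

**PROOF.** Draw one more set. Suppose it meets the new range. Then among the k+1 draws, it alone has the largest member below $r^*$, or it alone has the smallest member that is at least $r^*$. By symmetry each event has probability at most 1/(k+1). □

**LEMMA 4.2.** *After O(m) preprocessing we can list, for any job i and in O(log m) time, a set $\mathcal F_i$ of O(log m) functions of the form $\pm\rho_i+c$ with the following property. If $\beta_{ij}>r_0$, then an increasing member of $\mathcal F_i$ crosses a decreasing member of $\mathcal F_j$ at $\beta_{ij}$.*

**PROOF.** At each vertex with children, call the edge to a child with fewest descendants *light*, choosing one in case of a tie. A path to the root has O(log m) light edges, and pointers allow us to list them in O(log m) time. Let $L_i$ consist of the upper endpoints of the light edges above $p_i$ or $q_i$. The lowest common ancestor of an end of i and an end of j lies in $L_i\cup L_j$. Put
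$$A_i=\{\varepsilon h(a_i)-kh(w):\ \varepsilon\in\{0,1\},\ k\in\{0,1,2\},\ w\in L_i\}.$$

If $Q_i$ and $Q_j$ intersect, their distance is 0. If neither apex is an ancestor of the other, it is $h(a_i)+h(a_j)-2h(w)$. If the paths are disjoint and $a_i$ is an ancestor of $a_j$, it is $h(a_j)-h(w)$. In the last two cases w is the lowest common ancestor of an end of i and an end of j. Thus $d(Q_i,Q_j)=A+A'$ for some $A\in A_i$ and $A'\in A_j$.

Take $\mathcal F_i=\{\pm(\rho_i-A):A\in A_i\}$. If $\beta_{ij}>r_0$, then $\rho_i-A=A'-\rho_j$ at $\beta_{ij}$. □

For a set J of jobs, write $\mathcal F(J)$ for the union of their sets $\mathcal F_i$.

**THEOREM 4.3.** *Under (A), the round-trip ℓ-center problem can be solved in $O(n+m\log^2m)$ expected time.*

**PROOF.** Consider all M = O(m log m) functions of Lemma 4.2. An increasing φ and a decreasing ψ cross in the range exactly when $\varphi(r_1)<\psi(r_1)$ and $\varphi(r_2)>\psi(r_2)$.

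Sweep the functions in order of their values at $r_1$, keeping the increasing ones in a search tree ordered by their values at $r_2$. This counts the crossings of each ψ. Draw M crossings uniformly and independently by rank, and identify them in a second sweep. All this takes O(M log M) time. Compute the M crossing values by (A) and resolve them, using Theorem 2.4 for the tests. Such a round takes O(m log² m) time.

By Lemma 4.1, three rounds leave at most $M^2(2/M)^3=8/M$ crossings in expectation. So after an expected O(1) rounds none is left. Then no $\beta_{ij}$ lies in the range, and $r^*=r_2$. □

## 5. A FASTER ALGORITHM FOR THE ROUND-TRIP ℓ-CENTER PROBLEM

We now assume (B) as well. We also assume that m exceeds a suitable constant, smaller instances being solved by Theorem 4.3.

A *comparison* asks for the sign of $\pm\rho_i(r)\pm\rho_j(r)+c$, where terms may be absent. By (A) and (B), this sign changes at O(1) *breakpoints*, which can be found in O(1) time. Every finite number handled in Section 2 is a constant or has the form $\pm\rho_i(r)+c$, and we store it in that form. So the algorithm depends on r only through comparisons.

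We can therefore also run it at $r^+$ or $r^-$, meaning at r+ε or r−ε for all sufficiently small ε > 0. Runs at $r_1^+$ and $r_2^-$ count as tests which leave the range unchanged. Note that $r^*=r_2$ if and only if $N(r_2^-)>\ell$.

A procedure which depends on r only through comparisons is *steady* if every comparison it makes at $r_1^+$ has constant sign on the range. It then runs identically throughout the range. In the next two lemmas $2\le b\le(\log m)^{O(1)}$.

**LEMMA 5.1.** *Consider a collection of such procedures, with total running time O(m log b). Suppose that each takes $b^{O(1)}$ time and uses, over all r, only $b^{O(1)}$ different comparisons. With an expected O(log b) tests and O(m log b) further expected time, we can make all but a fraction 4/b of them steady.*

**PROOF.** Call r a breakpoint of a procedure if its runs at $r^-$, r and $r^+$, including the signs obtained, are not all the same. The procedure is steady exactly when it has no breakpoint in the range. It has $b^{O(1)}$ breakpoints. They can be listed in $b^{O(1)}$ time, by repeatedly passing from r to the next breakpoint of a comparison made at $r^+$.

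Draw b procedures and resolve their breakpoints. By Lemma 4.1 and Markov's inequality this succeeds with probability at least ½. Check the outcome by running all procedures at $r_1^+$, and repeat if necessary. □

Call a marking *steady* if we have tables for it which are valid throughout the range. Its groups and triggers are then also fixed throughout the range.

**LEMMA 5.2.** *Within the bounds of Lemma 5.1 we can obtain a steady marking with O(m/b) clusters of at most b vertices.*

**PROOF.** Take a marking with these size bounds. A cluster has at most b local jobs, and its table can be built in O(b log b) time as follows.

The algorithm of Theorem 2.4, applied to the side jobs with the same orientation of the tree, gives $X_C$. Two sweeps give the distance from each vertex and edge of $C\cup\{v\}$ to $X_C$. Minima over upward paths of $2^k$ edges then give $d(Q_i,X_C)$ in O(log b) time per local job. The remaining entries need sorting, prefix minima, one binary search per job and one pass through the chains.

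Each comparison involves at most two local jobs. Its constant is a signed sum of O(1) depths of vertices of $C\cup\{v\}$ or apexes of local jobs. So there are $b^{O(1)}$ possible comparisons, and Lemma 5.1 applies.

Mark all vertices of the $O(m/b^2)$ clusters which remain unsteady. This creates O(m/b) clusters with one vertex, which need no tables, and leaves the other clusters unchanged. □

For $b=\lceil\log\log m\rceil$, Lemmas 5.2 and 2.3 reduce the time for a test, including the listing of I, to O(m). We use these tests to reduce the *gap* $\Delta=N(r_1)-N(r_2^-)$ to a constant.

**LEMMA 5.3.** *There is a constant $\Delta_0$ such that, given tests taking O(m) time, we can either find $r^*$ or achieve $\Delta\le\Delta_0$ at the following cost: O(m log log m) expected time, plus the solution of smaller round-trip center problems whose expected total number of jobs is at most m/2.*

**PROOF.** We work in rounds. A round begins by testing $r_1^+$ and $r_2^-$. We stop if $N(r_2^-)>\ell$ or $\Delta\le\Delta_0$. Otherwise take an auxiliary marking with $K=O(\Delta^{3/4})$ clusters of at most $\lceil m/\Delta^{3/4}\rceil$ vertices. In the notation of Lemma 3.1, let
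$$\Pi=\{(C,j): n_C(r_2^-)\le j<n_C(r_1^+)\}.$$
Let λ(C,j) be the optimum of the j-center problem for $J_C$, with λ(C,0) = ∞. Thus λ(C,j) > r exactly when $N_C(r)>j$.

For $r_1\le r<r_2$, let F(r) be the number of members of Π with λ > r. Since $N_C$ is nonincreasing and $n_C\le N_C$, the contribution of C to F(r) is at most $N_C(r)-n_C(r_2^-)$, and at least
$$N_C(r)-n_C(r_2^-)-[N_C(r_1)-n_C(r_1^+)].$$
Summing and using Lemma 3.1, we get
$$|N(r_2^-)+F(r)-N(r)|\le4K.\tag{5.1}$$
In particular $|\Pi|=F(r_1)$ lies between Δ/2 and 2Δ if $\Delta_0$ is large.

Draw $k=\lceil\Delta^{1/2}\rceil$ members of Π uniformly and independently, and compute their values λ. These are the smaller problems. Together they have at most $4m\Delta^{-1/4}$ jobs, and they can be put in normal form in O(m) time. Let $\hat F(r)$ be |Π|/k times the number of sampled values exceeding r, and put $\hat N(r)=N(r_2^-)+\hat F(r)$.

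The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that the empirical distribution function of k independent samples differs somewhere from the true one by more than ε with probability at most $2e^{-2k\varepsilon^2}$. Take $\varepsilon=\Delta^{-1/5}/4$ and $E=\Delta^{4/5}$. For large $\Delta_0$ it follows from (5.1) that, with probability at least ½,
$$|\hat N(r)-N(r)|\le E\qquad(r_1\le r<r_2).\tag{5.2}$$

Let r′ and r″ be the least points of $[r_1,r_2)$ with $\hat N\le\ell+E$ and $\hat N\le\ell-E$ respectively, taking $r_2$ if there is no such point. Resolve r′ and r″. This ends the round, which takes O(m) time apart from the smaller problems.

If (5.2) holds, then $r'\le r^*\le r''$. If $r^*=r'$, the next round stops. Otherwise the new range is (r′,r″). On it $|\hat N-\ell|\le E$, so the new gap is at most $4E\le\Delta^{5/6}$.

The gap never increases. Put $\Delta_j=\Delta_0^{(6/5)^j}$. The expected number of sampling rounds with $\Delta_j<\Delta\le\Delta_{j+1}$ is at most 2. Since Δ ≤ m, we expect O(log log m) rounds. The expected total number of jobs in the smaller problems is at most $8m\sum_{j\ge0}\Delta_j^{-1/4}$, which is at most m/2 for large $\Delta_0$. □

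From now on let $b=\lceil\log m\rceil^{15}$. A bounded gap allows tests in sublinear amortized time.

**LEMMA 5.4.** *Suppose that $\Delta\le\Delta_0$ and that tests taking O(m) time are available. After O(m log log m) expected preprocessing time, any adaptively chosen sequence of q tests can be performed in total time*
$$O\big(m\log\log m+q\,(m/b)\log^2m\big).$$

**PROOF.** Obtain a steady marking by Lemma 5.2. Keep W(z,w) only if the number of spines between z and w is zero or a power of two. By (2.6), each longer one of these variables is the minimum of two shorter ones, and each trigger (T3) can be replaced by two triggers on retained variables. One depth-first traversal of the marked vertices finds all these replacements. There are now O((m/b) log m) variables and O(m) triggers, each of the form $V\le\rho_i+c$.

Divide the triggers of each variable, and the jobs of each group, into as few *blocks* of size at most b as possible. Sort each trigger block by its right-hand sides, and each job block by precedence. Apply Lemma 5.1 to these sorting procedures, and split the unsteady blocks into singletons. There are still O((m/b) log m) blocks, and each has an order valid throughout the range. This preprocessing takes O(m log b) expected time.

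The *state* at r consists of:

- the position of V(r) in each trigger block of V;
- for each job, the number of its triggers which are on;
- for each job block, a balanced search tree of its jobs with no trigger on.

To *move* a state to another value, run the algorithm of Section 2 at that value, computing in Step 1 all retained variables W(·,w). Whenever a variable is computed, shift its position in each of its blocks one place at a time, updating the counters and search trees. Step 2 inspects the first stored job of each block of the two groups. All variables on which these groups depend have been computed by then. If δ triggers differ between the old and the new value, the move takes
$$O((m/b)\log^2m+\delta\log b)$$
time, and it yields N at the new value. Starting with all triggers off, the same method builds a state in O(m log b) time.

We keep two states, a lower one initially at $r_1^+$ and an upper one initially at $r_2^-$. To perform a test, move both towards the tested value, alternating single operations. When one move finishes we know the answer. If N > ℓ, complete the move of the lower state and undo the other. Otherwise complete the move of the upper state and undo the other. The time is proportional to that of the move which is kept.

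The successive positions of the lower state, followed by those of the upper state in reverse order, form a nondecreasing sequence in the initial range. By Lemma 3.2 the numbers δ of all kept moves add up to $O((\Delta_0+1)m)=O(m)$. □

It remains to find the numbers to be tested. The test at $r_1^+$ yields, in O(m/b) further time, the following set $Y\subseteq I(r_1^+)$. It consists of the selected outer jobs and, for each cluster, the three distinguished side jobs and the first and last selected spinal jobs. At most one outer job is selected at each marked vertex, so |Y| = O(m/b).

**LEMMA 5.5.** *If two jobs of $I(r_1^+)$ meet at a value r in the range, then two jobs of Y meet at r.*

**PROOF.** Let i and j be the two jobs. If both are outer we are done, so let j be an inner job of C = C(u), with spine S = [u,v].

Suppose first that i is local to C. If both are side jobs, then by steadiness both are selected at r, so they are disjoint. If just one is a side job, the other meets both it and S, and hence contains its center. It would then have been discarded. If neither is a side job, both meet S, so by the Helly property of subtrees they meet on S. By (2.3) and the first entry of the table, they then meet at $r_1^+$ too. Each case is a contradiction.

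So i is not local to C. It is then outer, and belongs to Y. The path $Q_i$ contains S, or lies in $T^u\cup\{u\}$, or misses $T^u\cup C$. Let U be S, {u} or {v} accordingly. For $x\in C$, the distances $d(x,Q_i)$ and d(x,U) differ by a constant. Hence, among the inner jobs of C in $I(r_1^+)$, any one nearest to U at r also meets i at r.

Such a job can be found in Y. For side jobs, the distance to U is attained at the top, so a distinguished job is nearest. For spinal jobs, the intervals (2.3) stay disjoint and in the same order, so the first or the last is nearest. □

**LEMMA 5.6.** *After the preprocessing of Lemma 5.4, $r^*$ can be found in O(m log log m) expected time.*

**PROOF.** We use parametric sorting [11]. To sort $L=m^{O(1)}$ functions of the form $\pm\rho_i+c$, run BATCHER's sorting network [1], which has O(log² m) layers. At each layer resolve the breakpoints of its comparisons. This takes O(log³ m) tests and O(L log² m) further time, and gives an order valid throughout the new range. Within the same bounds, L functions can be located in a list already sorted in this way, by simultaneous binary searches.

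Put $\theta=\lceil\log m\rceil^{-3}$. Choose a set R by including each job independently with probability θ, and sort $\mathcal F(R)$. Apart from the tests this takes O(m) expected time. Then repeat the following *iteration*.

1. Test $r_1^+$ and form Y.
2. Sort $\mathcal F(Y)$, and locate its members in $\mathcal F(R)$.
3. Test $r_2^-$. If $N(r_2^-)>\ell$, return $r_2$.

By Lemma 4.2, after the initial sorting the range contains no $\beta_{ij}$ with $i,j\in R$. After an iteration it contains no $\beta_{ij}$ with $i\in Y$ and $j\in Y\cup R$.

Consider an iteration which does not return, so that $r^*$ lies inside the new range. The set $I(r_1^+)$ from its first step has more than ℓ jobs, so two of them meet at $r^*$. By Lemma 5.5 two jobs $i,j\in Y$ meet at $r^*$. Their value $\beta_{ij}$ exceeds the old $r_1$. It is at most $r^*$ and is not in the new range, so it is at most the new $r_1$. *Charge* the iteration to {i,j}. Then $\beta_{ij}<r^*$, and no pair is charged twice.

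For the analysis, list all pairs with $\beta_{ij}<r^*$ in nonincreasing order of $\beta_{ij}$. This list does not depend on R. Scan it and greedily choose disjoint pairs $e_1,e_2,\dots$. Put $k=\lceil2/\theta^2\rceil$. With probability at least $1-e^{-2}$, either fewer than k pairs are chosen, or some $e_t$ with t ≤ k lies in R. In the first case every listed pair intersects a chosen one. In the second case the value of $e_t$ is at most $r_1$ after the initial sorting. Every charged pair then comes before $e_t$ in the list, and so intersects one of $e_1,\dots,e_{t-1}$. In both cases a set of at most 2k jobs intersects all charged pairs.

Next put $k'=\lceil2\ln m/\theta\rceil$, and order the partners of each job as in the list. With probability at least 1−1/m, every job with at least k′ partners has one of its first k′ partners in R. Once job i has belonged to Y, all its listed pairs with a partner in R have value at most $r_1$. Later charged pairs containing i therefore involve one of its first k′ partners. So at most k′+1 charged pairs contain i.

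Hence, with probability at least ½, we return within
$$2k(k'+1)+1=O(\log^{10}m)$$
iterations. If we do not, we start again with a new R, keeping the range and the two states. The expected number of attempts is at most 2.

An attempt makes $O(\log^{13}m)$ tests. Apart from these it takes $O(m+(m/b)\log^{13}m)=O(m)$ expected time. By Lemma 5.4 all the tests together take expected time
$$O(m\log\log m+(m/b)\log^{15}m)=O(m\log\log m).\qquad\square$$

We collect the steps, with their expected running times.

**Algorithm:**

*Step 1* (O(n + mα(m,m))): Put the tree in normal form. If $N(r_0)\le\ell$, put $r^*=r_0$ and go to Step 5.

*Step 2* (O(m α(m,m) log log log m)): Apply Lemma 5.2 with cluster size ⌈log log m⌉, using Theorem 2.4 for the tests. From now on a test takes O(m) time.

*Step 3* (O(m log log m), plus recursive calls): Reduce the gap by Lemma 5.3, solving the smaller problems recursively. If $r^*$ is found, go to Step 5.

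*Step 4* (O(m log log m)): Build the structure of Lemma 5.4 and find $r^*$ by Lemma 5.6.

*Step 5* (O(n + mα(m,m))): Solve the covering problem at $r^*$.

**THEOREM 5.7.** *Under (A) and (B), and in particular for linear costs, the round-trip ℓ-center problem on a tree can be solved in $O(n+m\log\log m)$ expected time. The bound is independent of ℓ, and the solution returned is always optimal.*

**PROOF.** The algorithm accepts $r_0$ only if $N(r_0)\le\ell$, and accepts $r_2$ only if $N(r_2)\le\ell<N(r_2^-)$. So the answer is correct.

Put $L(m)=\log\log(m+4)$. On an instance in normal form, the expected time outside the recursive calls is at most $c\,mL(m)$ for a constant c. We show by induction on m that the total expected time is at most $2c\,mL(m)$. Every recursive call has fewer than m jobs and uses fresh random choices. Given its instance, a call with m′ jobs therefore takes expected time at most $2c\,m'L(m)$. By Lemma 5.3 the expected sum of the numbers m′ is at most m/2, so the calls contribute at most $c\,mL(m)$. This completes the induction. Passing to the normal form and back adds O(n+m). □

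**EXAMPLE.** CHAN & FRANCIS [2] use the costs $f_i(y)=w_i(y+k_i)$ with $w_i>0$. Here
$$\rho_i(r)=\tfrac12\,[\,r/w_i-k_i-d(p_i,q_i)\,],$$
so every breakpoint solves a linear equation, and Theorem 5.7 needs no oracle for the costs. The choice $k_i=-d(p_i,q_i)$ gives the problem of placing ℓ points so as to minimize the largest weighted distance to m given paths.

Assumptions (A) and (B) also hold for increasing polynomials of bounded degree, provided that equations of bounded degree can be solved in constant time. Indeed, with $y=f_j^{-1}(r)$, the equations to be solved take the form $f_i(c\pm y)=f_j(y)$. □

The constants in Theorem 5.7 are large, and we claim only the asymptotic bound. We do not know whether (B), the randomization or the factor log log m can be avoided.
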